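# Global quadratic convergence for affine symmetric generalized inverse eigenvalue problems with a large eigenspace in typical position

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai's $QR$-like method for symmetric generalized inverse eigenvalue problems converges locally quadratically if its Jacobian has full rank at a solution and its pivot order is eventually constant. We remove the assumption on the pivots and give an explicit convergence radius. For affine pencils of order $n$ we add a convex safeguard, which keeps the cost of an iteration at $O(n^4)$. Suppose that a solution exists and that a prescribed eigenvalue $\xi$ has multiplicity at least $C\sqrt n$ if it is extreme, or $Cn^{2/3}$ in any position. Suppose also that the coefficient matrices of $A(c)-\xi B(c)$ are linearly independent and have low coherence; they may be any fixed diagonal, Toeplitz or sparse matrices with a common pattern of bounded degree. Then, outside an exponentially small set of orientations of the eigenspaces, the rank assumption holds automatically, and the algorithm converges from every starting point, ultimately quadratically. No condition is placed on the eigenvalue gaps.

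*AMS classification:* 65F18; 65H10; 60B20

*Keywords:* Inverse eigenvalue problems; Multiple eigenvalues; $QR$-like decomposition; Gauss–Newton method; Global convergence

## 1. Introduction

Let $A(c)$ and $B(c)$ be real symmetric $n\times n$ matrices, $n\ge2$, that are twice continuously differentiable in $c\in\mathbb R^n$. We study the following generalized inverse eigenvalue problem.

**GIEP.** For real numbers $\lambda_1\le\dots\le\lambda_n$, determine $c^*$ such that $B(c^*)$ is positive definite and these numbers are the eigenvalues of $A(c^*)x=\lambda B(c^*)x$.

The best known case is that of affine families
$$A(c)=A_0+\sum_{j=1}^n c_jA_j,\qquad B(c)=B_0+\sum_{j=1}^n c_jB_j. \tag{1}$$
It contains the additive and multiplicative inverse eigenvalue problems.

Newton-type methods were analysed by Friedland, Nocedal and Overton [10] for $B=I$, and by Dai and Lancaster [8] for (1). Building on work of Li [16], Dai [6] proposed a Gauss–Newton method based on $QR$-like decompositions, which accepts multiple eigenvalues. Theorem 3.2 of [6] proves quadratic convergence under three assumptions: the starting point is close to a solution, the Jacobian has full rank there, and the pivot order is constant near the solution.

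Later methods use semismoothness [20], smooth $LU$ decompositions [7], matrix equations [1] or Cayley transforms [9]. Their convergence theorems are also local. Line-search methods for related problems [17,23] converge fast under hypotheses on an accumulation point of the iterates. The convex relaxation in [5] has a recovery guarantee for $B=I$, distinct eigenvalues and a Gaussian affine space of dimension up to about $\log n$.

In this paper we improve Dai's theorem in two ways. First, the pivot assumption can always be dropped (Theorem 3.1). Second, and mainly, a large multiplicity allows the other two assumptions to be dropped for most affine problems.

To state the second result, let the prescribed eigenvalue $\xi$ have multiplicity $m$. Let $r_0$ be the smaller of the numbers of prescribed eigenvalues below and above it. Suppose that the matrices $A_j-\xi B_j$, $1\le j\le n$, are linearly independent, and let $E_1,\dots,E_n$ be a Frobenius-orthonormal basis of their span. We call
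$$\mu=\Big\|\sum_{j=1}^nE_j^2\Big\|_2 \tag{2}$$
the *coherence* of the span. With $\ell=\log(en)$ and an absolute constant $C_0$, assume that
$$m\ge C_0\Big(\sqrt n+(nr_0)^{1/3}+\mu\ell^3+\sqrt{r_0\mu\ell}\Big). \tag{3}$$
Then our algorithm converges from every starting point, ultimately quadratically, to a solution $c^*$, unless the eigenspaces of $A(c^*)-\xi B(c^*)$ lie in an exceptional set. This set has Haar measure at most $C_0e^{-\delta m^2/(m+r_0)}$, with $\delta>0$ absolute, and it does not depend on $A_0$, $B_0$ or the values of the other eigenvalues (Corollary 3.4).

If $\mu\le n^{1/3}/\ell$, the last two terms of (3) can be absorbed into the first two. For the pattern $\lambda_1=\dots=\lambda_m<\lambda_{m+1}<\dots<\lambda_n$ treated in [6], the condition is then $m\ge C\sqrt n$. We make no global claim for small multiplicities or for nonaffine families.

Our safeguard minimizes a convex function of eigenvalues, of the kind studied in [18]. For an extreme eigenvalue it is a penalty form of trace minimization. For diagonal coefficient matrices, the success of trace minimization is equivalent to an ellipsoid fitting property [19], which is known to hold at the order $m\asymp\sqrt n$ [4,14,21]. We claim nothing new about that special case of Theorem 3.3. Gaussian coefficient matrices can be handled by conic geometry [2]. The contribution of Theorem 3.3 is that the coefficient matrices are arbitrary and deterministic, and that the eigenvalue may be interior. Its proof makes a linear system independent of its right-hand side; related devices appear in [11,15].

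Section 2 collects the tools on $QR$-like decompositions and Gaussian matrices. Section 3 describes the algorithm and proves the convergence theorems. Section 4 gives examples and shows the limits of the hypotheses.

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle M,N\rangle=\operatorname{tr}M^TN$. Singular values $\sigma_j(M)$ are in decreasing order. A symmetric matrix is split into its positive and negative parts as $M=M_+-M_-$, with $M_\pm\succeq0$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$ that does not depend on $C_0$. A *standard Gaussian matrix* has independent $N(0,1)$ entries.

## 2. QR-like decomposition and Gaussian matrices

A $QR$-like decomposition of $M\in\mathbb R^{n\times n}$ with index $m$ and column pivoting is
$$MP=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix}.$$
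Here $P$ is a permutation matrix, $Q$ is orthogonal, $R_{11}$ is upper triangular and $R_{22}$ is $m\times m$. Let $V$ consist of the last $m$ columns of $Q$. If $R_{11}$ is nonsingular, put
$$Z=P\begin{pmatrix}-R_{11}^{-1}R_{12}\\ I\end{pmatrix}.$$
Then
$$MZ=VR_{22},\qquad V^TMP=(0\ \ R_{22}),\qquad \sigma_m(Z)\ge1. \tag{4}$$
We call the decomposition *$\omega$-revealing* if $R_{11}$ is nonsingular, $\|Z\|_2\le\omega$ and $\|R_{22}\|_2\le\omega\,\sigma_{n-m+1}(M)$.

**Theorem 2.1** (See [13]). *Let $\operatorname{rank}M\ge n-m$. Ordinary column pivoting, with any rule for ties, gives an $\omega$-revealing decomposition with $\omega=n2^n$. Strong rank-revealing pivoting with parameter $\sqrt n$ gives one with $\omega=n^2$. Both take $O(n^3)$ operations.*

For a matrix $G$ with centred jointly Gaussian entries, put
$$\sigma(G)^2=\max\{\|\mathbb EG^TG\|_2,\|\mathbb EGG^T\|_2\},\qquad v(G)^2=\max_{\|M\|_F=1}\mathbb E\langle M,G\rangle^2 .$$

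**Theorem 2.2** (See [3]). *If $G$ has at most $n^2$ rows and at most $n^2$ columns, then $\mathbb E\|G\|_2^2\lesssim\sigma(G)^2+\ell^3v(G)^2$.*

The bound in [3] is for $\mathbb E\|G\|_2$. The form above follows because $\operatorname{Var}\|G\|_2\le\sigma(G)^2$.

From now on $\mathcal L$ is an $n$-dimensional space of symmetric $n\times n$ matrices with orthonormal basis $E_1,\dots,E_n$, and $\Pi$ is the orthogonal projection onto $\mathcal L$. The sum in (2) does not depend on the basis. It has trace $n$, so $\mu\ge1$. Let $\Xi=\sum_jg_jE_j$ with independent $N(0,1)$ variables $g_j$. We use the following standard facts; see [22] for (G3)–(G5).

**(G1)** If $g,g'$ are centred Gaussian vectors with $\operatorname{Cov}g\preceq\operatorname{Cov}g'$, then $\mathbb E\psi(g)\le\mathbb E\psi(g')$ for convex $\psi$. This is Jensen's inequality, since $g'$ has the law of $g$ plus an independent centred vector.

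**(G2)** If $b$ is a symmetric bilinear map, $\nu$ is a seminorm, and $g,g'$ are independent standard Gaussian vectors, then $\mathbb E\nu(b(g,g)-\mathbb Eb(g,g))\le2\,\mathbb E\nu(b(g,g'))$. This follows from Jensen's inequality and $b(g,g)-b(g',g')=b(g+g',g-g')$.

**(G3)** If $\Gamma$ is standard Gaussian of size $n\times p$, $p\le n$, then $\mathbb E\|\Gamma^TM\|_2\lesssim\sqrt p\,\|M\|_2+\|M\|_F$ for every fixed $M$. With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ are within $\sqrt p+t$ of $\sqrt n$.

**(G4)** $\mathbb E\|\Xi\|_2\lesssim\sqrt{\mu\ell}$.

**(G5)** If a subset of $SO(n)$ has Haar measure at least $1/2$, then the complement of its Frobenius $t$-neighbourhood has measure $\lesssim e^{-\delta_0nt^2}$, with $\delta_0>0$ absolute.

The first lemma describes how a Gaussian matrix acts on a space of matrices.

**Lemma 2.3.** *Let $F_1,\dots,F_n\in\mathbb R^{n\times q}$, and let $\Gamma$ be standard Gaussian of size $n\times p$, where $1\le p,q\le n$. Put $S_0=(\langle F_i,F_j\rangle)$ and $S=(\langle\Gamma^TF_i,\Gamma^TF_j\rangle)$. Suppose that*
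$$\|S_0\|_2\le a,\qquad \Big\|\sum_jF_j^TF_j\Big\|_2\le b,\qquad \Big\|\sum_jF_jF_j^T\Big\|_2\le d,$$
*and let $t=a/p+b+d\ell^3$. Then*
$$\mathbb E\Big\|\sum_jF_j^T\Gamma\Gamma^TF_j\Big\|_2\lesssim a+pb+d\ell^3, \tag{5}$$
$$\mathbb E\|S-pS_0\|_2\lesssim\sqrt{pat}+t. \tag{6}$$

**Proof.** For the $i$th column $\gamma_i$ of $\Gamma$, put $Y_i=[F_1^T\gamma_i,\dots,F_n^T\gamma_i]$. Then
$$S=\sum_iY_i^TY_i,\qquad \mathbb EY_i^TY_i=S_0,\qquad \mathbb EY_iY_i^T=\sum_jF_j^TF_j .$$
For $M=[x_1,\dots,x_n]$ we have $\mathbb E\langle M,Y_i\rangle^2=\|\sum_jF_jx_j\|_2^2\le d\|M\|_F^2$. Hence $Y=[Y_1,\dots,Y_p]$ satisfies $\sigma(Y)^2\le\max\{a,pb\}$ and $v(Y)^2\le d$. The matrix in (5) is $YY^T$, so Theorem 2.2 gives (5).

Let $\Delta$ be the left side of (6). By (G2), $\Delta\le2\mathbb E\|G\|_2$, where $G=\sum_iY_i^TY_i'$ and the $Y_i'$ are independent copies of the $Y_i$. Conditionally on $\Gamma$, the matrix $G$ is Gaussian, and
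$$\mathbb EG^TG\preceq\|Y\|_2^2S_0,\qquad \mathbb EGG^T\preceq bS,\qquad \mathbb E\langle M,G\rangle^2\le d\sum_i\|Y_iM\|_F^2\le d\|S\|_2\|M\|_F^2 .$$
Theorem 2.2 and (5) give
$$\mathbb E\|G\|_2^2\lesssim pat+t\,\mathbb E\|S\|_2\le 2pat+t\Delta .$$
Thus $\Delta^2\lesssim pat+t\Delta$, which implies (6). $\square$

Define $s(M)=\max\{\|EM\|_F:E\in\mathcal L,\ \|E\|_F=1\}$. Taking $F_j=E_j$ in (6), we find that a standard Gaussian $n\times q$ matrix $\Lambda$ satisfies
$$\mathbb E\,s(\Lambda)^2\lesssim q+\mu\ell^3. \tag{7}$$

Let $P$ be a fixed orthogonal projector of rank $n'\ge q$, and let $P_q$ be the projector onto the range of $P\Lambda$. Then $P_q$ is uniformly distributed among the rank $q$ projectors within the range of $P$. By rotation invariance, $\mathbb E[P\Lambda\Lambda^TP\mid P_q]$ is a multiple of $P_q$ with trace $n'q$. Therefore
$$\mathbb E[P\Lambda\Lambda^TP\mid P_q]=n'P_q. \tag{8}$$

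**Lemma 2.4.** *For every seminorm $\nu$ on $\mathcal L$,*
$$\mathbb E\,\nu\big(\Pi(n'P_q-qP)\big)\le\mathbb E\,\nu\big(\Pi(P(\Lambda\Lambda^T-qI)P)\big)\lesssim\sqrt{q+\mu\ell^3}\;\mathbb E\,\nu(\Xi).$$

**Proof.** The first inequality follows from (8) and Jensen's inequality. By (G2), the middle term is at most $2\mathbb E\nu(G)$, where
$$G=\tfrac12\Pi\big(P(\Lambda\Lambda'^T+\Lambda'\Lambda^T)P\big)$$
and $\Lambda'$ is an independent copy of $\Lambda$. Given $\Lambda$, the matrix $G$ is Gaussian. For $E\in\mathcal L$, the variance of $\langle E,G\rangle$ is $\|PEP\Lambda\|_F^2\le s(P\Lambda)^2\|E\|_F^2$. By (G1), $\mathbb E\nu(G)\le\mathbb Es(P\Lambda)\,\mathbb E\nu(\Xi)$. A second use of (G1) gives $\mathbb Es(P\Lambda)\le\mathbb Es(\Lambda)$, and (7) completes the proof. $\square$

## 3. The algorithm and its convergence

Let $\xi_1,\dots,\xi_u$ be the distinct prescribed eigenvalues, with multiplicities $m_1,\dots,m_u$. Put $T_i(c)=A(c)-\xi_iB(c)$, and write $T_i'(c)h$ for the derivative in the direction $h$.

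At a point $c$, take a $QR$-like decomposition of each $T_i(c)$ with index $m_i$, and form $V_i$ and $Z_i$ as in Section 2. The residual blocks in [6] are $R_{22}=V_i^TT_i(c)Z_i$, and their derivatives are $V_i^T(T_i'(c)h)Z_i$. Hence the step of [6], which we call the *$QR$ step*, is
$$c^+=c+\arg\min_h\sum_i\big\|V_i^T\big(T_i(c)+T_i'(c)h\big)Z_i\big\|_F^2. \tag{9}$$
It is defined when all blocks $R_{11}$ are nonsingular and the minimizer is unique.

Let $c^*$ be a solution, and let the columns of $N_i$ be an orthonormal basis of $\ker T_i(c^*)$. Put
$$\alpha=\min_{\|h\|_2=1}\Big(\sum_i\|N_i^T(T_i'(c^*)h)N_i\|_F^2\Big)^{1/2}.$$
At $c^*$, both $V_i$ and $Z_i$ are bases of $\ker T_i(c^*)$. So the rank assumption of [6] is equivalent to $\alpha>0$.

We now describe the safeguard for the affine families (1). Select a prescribed eigenvalue $\xi$. Let $m$ be its multiplicity, and let $r$ be the number of prescribed eigenvalues below it, so that $r_0=\min\{r,n-m-r\}$. Assume that the matrices $A_j-\xi B_j$, $1\le j\le n$, are linearly independent, and let $\mathcal L$ be their span. The step (9) is invariant under linear changes of the parameters. After such a change, which costs $O(n^4)$ operations, we have
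$$T(c):=A(c)-\xi B(c)=T(0)+\sum_jc_jE_j$$
with orthonormal $E_j$. We use these parameters in all statements about the safeguarded algorithm.

Put $\theta=(r+m/2)/n$ and
$$\varphi(c)=\theta\operatorname{tr}T(c)_++(1-\theta)\operatorname{tr}T(c)_-=\max_{0\preceq W\preceq I}\langle\theta I-W,T(c)\rangle. \tag{10}$$
This function is convex and $\sqrt n$-Lipschitz. If $W$ is the projector onto the negative eigenspace of $T(c)$, then the numbers $\langle\theta I-W,E_j\rangle$ form a subgradient.

An *ellipsoid step* computes a subgradient $g$ at the centre $z$ of an ellipsoid. It then passes to the smallest ellipsoid containing the half $\{y:g^T(y-z)\le0\}$. The volume is multiplied by at most $e^{-1/(2n+2)}$ [12].

**Algorithm 3.1.**

1. Choose any $c^{(0)}\in\mathbb R^n$. Take as initial ellipsoid the ball with centre $c^{(0)}$ and radius $\rho_0=8n\varphi(c^{(0)})/m$. For $k=0,1,2,\dots$, perform Steps 2–4.
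2. Compute the $QR$ step from $c^{(k)}$, if it is defined.
3. Perform $n+1$ further ellipsoid steps.
4. Let $c^{(k+1)}$ be a point with the least value of $\varphi$ among $c^{(k)}$, the result of Step 2, and the centres used in Step 3.

If $\varphi$ or a subgradient vanishes at one of these points, that point minimizes $\varphi$ and we stop there.

We count a symmetric eigendecomposition as $O(n^3)$ operations. Step 2 needs at most $n$ decompositions, the products of $A_j$ and $B_j$ with the $n\times n$ matrix $[Z_1,\dots,Z_u]$, and a least squares solve with at most $n^2$ rows. An ellipsoid step costs $O(n^3)$. One iteration therefore costs $O(n^4)$, the same order as in [6].

Our first theorem concerns the $QR$ step alone, and the families need not be affine. Let $\gamma>0$ be a lower bound for the nonzero singular values of the matrices $T_i(c^*)$. On a closed ball of radius $\rho$ about $c^*$, let
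$$\|T_i'(c)h\|_2\le L\|h\|_2,\qquad \|(T_i'(c)-T_i'(\tilde c))h\|_2\le L'\|c-\tilde c\|_2\|h\|_2\quad\text{for all }i.$$
For affine families we take $\rho=\infty$ and $L'=0$. Throughout, the pivoting is one of the two in Theorem 2.1, with the corresponding $\omega$.

**Theorem 3.1.** *Let $c^*$ be a solution with $\alpha>0$, and put*
$$K=\frac{8\sqrt n\,\omega^2}{\alpha}\Big(\frac{L^2}{\gamma}+L'\Big).$$
*If $\|c-c^*\|_2\le\min\{\rho,1/(2K)\}$, then the $QR$ step is defined and*
$$\|c^+-c^*\|_2\le K\|c-c^*\|_2^2 .$$
*In particular, the method of [6] converges quadratically from this ball, however its pivot order changes.*

**Proof.** Put $e=\|c-c^*\|_2$ and $\eta=2\omega Le/\gamma$. Since $\alpha\le\sqrt nL$, we have $K\ge8\omega^2L/\gamma$, and so $\eta\le1/8$.

Fix $i$ and omit it from the notation. Write $T_*=T_i(c^*)$. We have $\|T_i(c)-T_*\|_2\le Le<\gamma$. Thus $T_i(c)$ has rank at least $n-m_i$, and $\|R_{22}\|_2\le\omega Le$. By (4) and symmetry,
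$$\|T_*V\|_2\le2\omega Le,\qquad\|T_*Z\|_2\le2\omega Le .$$
Using the pseudoinverse of $T_*$, whose norm is at most $1/\gamma$, we obtain
$$\|V^TT_*Z\|_2\le\frac{4\omega^2L^2e^2}{\gamma},\qquad \|(I-NN^T)V\|_2\le\eta,\qquad\|(I-NN^T)Z\|_2\le\eta. \tag{11}$$

For $h=c^*-c$, the matrix $T_i(c)+T_i'(c)h$ differs from $T_*$ by at most $L'e^2/2$ in spectral norm. The $i$th block in (9) therefore has spectral norm at most $4\omega^2(L^2/\gamma+L')e^2$. Since $\sum_im_i=n$, the whole least squares residual at this $h$ has norm at most $\alpha Ke^2/2$.

Next let $\|h\|_2=1$ and $F=T_i'(c^*)h$. By (11),
$$\big\|V^T(T_i'(c)h)Z-(N^TV)^T(N^TFN)(N^TZ)\big\|_2\le\omega L'e+2\omega L\eta\le4\omega^2\Big(\frac{L^2}{\gamma}+L'\Big)e .$$
By (4) and (11), the square matrices $N^TV$ and $N^TZ$ have smallest singular values at least $\sqrt{1-\eta^2}$. Summing over the blocks, we find that the Jacobian in (9) has smallest singular value at least
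$$(1-\eta^2)\alpha-\alpha Ke/2\ge\alpha/2 .$$
Hence the minimizer is unique, and it differs from $c^*-c$ by at most $(2/\alpha)(\alpha Ke^2/2)=Ke^2$. $\square$

We turn to global convergence. By Sylvester's law of inertia, $T(c^*)$ has $r$ negative and $m$ zero eigenvalues. An *orientation* of $c^*$ is an orthogonal matrix $U=[U_-,X,U_+]$ whose blocks span the negative, null and positive eigenspaces of $T(c^*)$. For any orthogonal matrix partitioned in this way, define
$$g_U(E)=\theta\operatorname{tr}E-\operatorname{tr}(U_-^TEU_-)+\operatorname{tr}\big[(X^TEX)_-\big],\qquad \kappa(U)=\min_{E\in\mathcal L,\ \|E\|_F=1}g_U(E).$$
The number $\kappa(U)$ depends only on $\mathcal L$ and the three subspaces. If $r_0=0$, it depends only on $\mathcal L$ and the eigenspace of $\xi$.

**Theorem 3.2.** *Let the families be affine, and let $c^*$ be a solution whose orientation satisfies $\kappa=\kappa(U)>0$. Then $\alpha\ge2\kappa/\sqrt n$. For every starting point, Algorithm 3.1 either stops at $c^*$ or satisfies*
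$$\|c^{(k)}-c^*\|_2\le\frac{\sqrt n\,\rho_0}{\kappa}\,e^{-k/(2n)}\qquad(k\ge0). \tag{12}$$
*Moreover, put*
$$K'=\frac{4n^{3/2}\omega^2L^2}{\gamma\kappa^2},\qquad k_0=\Big\lceil2n\log\max\Big\{1,\frac{2\sqrt nK'\rho_0}{\kappa}\Big\}\Big\rceil .$$
*Then, for $k\ge k_0$,*
$$\|c^{(k+1)}-c^*\|_2\le K'\|c^{(k)}-c^*\|_2^2,\qquad K'\|c^{(k)}-c^*\|_2\le2^{-2^{k-k_0}} .$$

**Proof.** We have $g_U(E)+g_U(-E)=\|X^TEX\|_*\le\sqrt n\|X^TEX\|_F$. This gives the bound on $\alpha$.

In (10), take $W=U_-U_-^T+XHX^T$ and maximize over $0\preceq H\preceq I$. We obtain $\varphi(c)\ge\varphi(c^*)+g_U(T(c)-T(c^*))$. Hence
$$\kappa\|c-c^*\|_2\le\varphi(c)-\varphi(c^*)\le\sqrt n\,\|c-c^*\|_2\qquad(c\in\mathbb R^n). \tag{13}$$
In particular, $c^*$ is the only minimizer of $\varphi$, and $\kappa\le\sqrt n$.

Both $\theta$ and $1-\theta$ are at least $m/(2n)$, so $\|T(c)\|_F\le2n\varphi(c)/m$. Applying this at $c^{(0)}$ and at $c^*$ gives $\|c^{(0)}-c^*\|_2\le\rho_0/2$. Thus the initial ellipsoid contains the ball of radius $\rho_0/2$ about $c^*$.

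After $k$ iterations, the volume of the ellipsoid has been multiplied by at most $e^{-k/2}$. Suppose that $\rho_0e^{-k/(2n)}<\varepsilon\le\rho_0/2$. Then some point $y$ with $\|y-c^*\|_2\le\varepsilon$ has been cut off at some centre $z$, and so
$$\varphi(c^{(k)})\le\varphi(z)\le\varphi(y)\le\varphi(c^*)+\sqrt n\,\varepsilon .$$
It follows that $\varphi(c^{(k)})-\varphi(c^*)\le\sqrt n\rho_0e^{-k/(2n)}$. If no such $\varepsilon$ exists, the same bound follows from $\varphi(c^{(k)})\le\varphi(c^{(0)})$. Now (13) gives (12).

The bound on $\alpha$ shows that $K\le\sqrt nK/\kappa\le K'$. For $k\ge k_0$, (12) gives $K'\|c^{(k)}-c^*\|_2\le1/2$, so Theorem 3.1 applies at $c^{(k)}$. Let $c^+$ be the $QR$ step from that point. Step 4 and (13) give
$$\|c^{(k+1)}-c^*\|_2\le\frac{\sqrt n}{\kappa}\|c^+-c^*\|_2\le K'\|c^{(k)}-c^*\|_2^2 .$$
The last assertion follows by induction. $\square$

The main point is that, for any fixed $\mathcal L$ satisfying (3), the hypothesis $\kappa>0$ fails only rarely.

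**Theorem 3.3.** *There are absolute constants $C_0,\delta>0$ with the following property. Let $\mathcal L$ be any $n$-dimensional space of symmetric $n\times n$ matrices, with coherence $\mu$, and let $m$ and $r$ satisfy (3). If $U$ is Haar distributed on $O(n)$, then*
$$\mathbb P\{\kappa(U)<\delta m/n\}\le C_0\exp\Big(-\frac{\delta m^2}{m+r_0}\Big).$$

**Proof.** Replacing $E$ by $-E$ exchanges $U_-$ with $U_+$ and $\theta$ with $1-\theta$. So we may assume $r=r_0$. Put $p=\lfloor m/400\rfloor$. By (3), for large $C_0$ we have $n\ge C_0^2$, $p\ge m/800$ and
$$\frac n{p^2}+\frac{\mu\ell^3}{p}+\frac{(m+r)n}{p^3}+\frac{(m+r)\mu\ell}{p^2}\lesssim\frac1{C_0}. \tag{14}$$
All numerical probabilities below hold once $C_0$ is large enough.

Let $\Gamma=[\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4]$ be standard Gaussian, with blocks of size $n\times p$, and put $M=(\Gamma^T\Gamma)^{1/2}$. We generate $U$ by taking $X_0=\Gamma M^{-1}$ as the first $4p$ columns of $X$, and choosing the other columns uniformly in the orthogonal complement. Since $4p\le n/100$, (G3) shows that, with probability at least $0.99$,
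$$0.8\sqrt n\,I\preceq M\preceq1.2\sqrt n\,I. \tag{15}$$

*Step 1. Two well-conditioned maps.* Define $\mathcal A,\mathcal B:\mathcal L\to\mathbb R^{p\times p}$ by
$$\mathcal AE=\Gamma_1^TE\Gamma_2,\qquad\mathcal BE=\Gamma_3^TE\Gamma_4 .$$
Apply Lemma 2.3 to the matrices $E_j$ and $\Gamma_2$, with $a=1$ and $b=d=\mu$. Also apply (G3) to $(\sum_jE_j^2)^{1/2}$, whose Frobenius norm is $\sqrt n$. By (14) and Markov's inequality, with probability at least $0.97$ the matrices $F_j=E_j\Gamma_2$ and their Gram matrix $S_0$ satisfy
$$\tfrac34pI\preceq S_0\preceq\tfrac54pI,\qquad\Big\|\sum_jF_j^TF_j\Big\|_2\lesssim n+p\mu,\qquad\Big\|\sum_jF_jF_j^T\Big\|_2\lesssim p\mu .$$

Condition on such a $\Gamma_2$, and apply Lemma 2.3 to these $F_j$ and $\Gamma_1$. Now $t\lesssim n+p\mu\ell^3\lesssim p^2/C_0$, and $S$ is the matrix of $\mathcal A^*\mathcal A$. By (6), $\|S-pS_0\|_2\le p^2/2$ with conditional probability at least $0.99$. The same argument applies to $\mathcal B$. Hence each of the events
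$$\Omega_{\mathcal A}=\{\mathcal A^*\mathcal A\succeq\tfrac14p^2I\},\qquad\Omega_{\mathcal B}=\{\mathcal B^*\mathcal B\succeq\tfrac14p^2I\}$$
has probability at least $0.96$.

*Step 2. A matrix $W$ with $\Pi(W-\theta I)=0$.* Put $P=I-X_0X_0^T$ and $n'=n-4p$. Consider the projectors
$$P^{(1)}=U_-U_-^T,\qquad P^{(2)}=U_-U_-^T+XX^T-X_0X_0^T,$$
of ranks $r_1=r$ and $r_2=r+m-4p$. Given $\Gamma$, each is uniformly distributed among the projectors of its rank within the range of $P$. Put
$$\beta=\frac{r_1+r_2}{2n'}\in[0,\tfrac12],\qquad D=\tfrac12(P^{(1)}+P^{(2)})-\beta P .$$
Then $\theta-\beta=4p(\frac12-\beta)/n$. For $H_1,H_2\in\mathbb R^{p\times p}$, define
$$H'=\operatorname{diag}\left(\begin{pmatrix}0&H_1\\H_1^T&0\end{pmatrix},\begin{pmatrix}0&H_2\\H_2^T&0\end{pmatrix}\right),\qquad H=\beta I+\frac1nM\big((\tfrac12-\beta)I+H'\big)M,$$
and
$$W=U_-U_-^T+X\operatorname{diag}(H,\tfrac12I)X^T=\tfrac12(P^{(1)}+P^{(2)})+X_0HX_0^T .$$
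Since $X_0M=\Gamma$, we have
$$n(W-\theta I)=nD+(\tfrac12-\beta)(\Gamma\Gamma^T-4pI)+\Gamma H'\Gamma^T .$$
Also $\Pi(\Gamma H'\Gamma^T)=2\mathcal A^*H_1+2\mathcal B^*H_2$. Put
$$\zeta_1=\Pi\big(nD+(\tfrac12-\beta)(\Gamma_3\Gamma_3^T+\Gamma_4\Gamma_4^T-2pI)\big),$$
$$\zeta_2=(\tfrac12-\beta)\,\Pi(\Gamma_1\Gamma_1^T+\Gamma_2\Gamma_2^T-2pI).$$
On $\Omega_{\mathcal A}$ and $\Omega_{\mathcal B}$, respectively, choose
$$H_1=-\tfrac12\mathcal A(\mathcal A^*\mathcal A)^{-1}\zeta_1,\qquad H_2=-\tfrac12\mathcal B(\mathcal B^*\mathcal B)^{-1}\zeta_2 .$$
When both events occur, $\Pi(W-\theta I)=0$. Note that each pair of blocks of $\Gamma$ cancels the fluctuation produced by the other pair.

*Step 3. The size of $H'$.* Fix $\Gamma_1,\Gamma_2$ in $\Omega_{\mathcal A}$, and consider the seminorm $\nu(E)=\|\mathcal A(\mathcal A^*\mathcal A)^{-1}E\|_2$. The matrix $(\mathcal A^*\mathcal A)^{-1}\Xi$ has covariance at most $16p^{-4}I$. So (G1) gives
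$$\mathbb E_\Xi\,\nu(\Xi)\le4p^{-2}\,\mathbb E_\Xi\|\Gamma_1^T\Xi\Gamma_2\|_2 .$$
We apply Lemma 2.4 to $[\Gamma_3,\Gamma_4]$, which is independent of $\nu$. Conditionally on $\Gamma$, we also apply it to the two terms of
$$nD=\frac n{2n'}\sum_{i=1}^2(n'P^{(i)}-r_iP).$$
Since $\mu\ell^3\le m$, averaging over $\Gamma_1,\Gamma_2$ gives
$$\mathbb E\big[1_{\Omega_{\mathcal A}}\|H_1\|_2\big]\lesssim\frac{\sqrt{m+r}}{p^2}\,\mathbb E\|\Gamma_1^T\Xi\Gamma_2\|_2,$$
where $\Xi$ is independent of $\Gamma$. Two applications of (G3), followed by (G4), give
$$\mathbb E\|\Gamma_1^T\Xi\Gamma_2\|_2\lesssim p\,\mathbb E\|\Xi\|_2+\sqrt p\,\mathbb E\|\Xi\|_F\lesssim p\sqrt{\mu\ell}+\sqrt{pn}.$$
By (14), $\mathbb E[1_{\Omega_{\mathcal A}}\|H_1\|_2]\lesssim C_0^{-1/2}$. The same bound holds for $H_2$ on $\Omega_{\mathcal B}$. Hence, with probability at least $0.89$, the events $\Omega_{\mathcal A}$, $\Omega_{\mathcal B}$ and (15) all occur and $\|H'\|_2\le0.1$.

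*Step 4. A lower bound for $\kappa$.* On this event,
$$\|H-\tfrac12I\|_2\le\tfrac12\|M^2/n-I\|_2+1.44\|H'\|_2\le0.4 .$$
Thus $\bar H=\operatorname{diag}(H,\frac12I)$ satisfies $0.1I\preceq\bar H\preceq0.9I$. Let $E\in\mathcal L$ with $\|E\|_F=1$, and put $Y=X^TEX$. Since $\theta\operatorname{tr}E=\langle W,E\rangle$,
$$g_U(E)=\langle\bar H,Y_+\rangle+\langle I-\bar H,Y_-\rangle\ge0.1\|Y\|_F\ge\frac{0.1\|\mathcal AE\|_F}{1.44\,n}\ge\frac p{30n}.$$
So $\kappa(U)\ge p/(30n)$ with probability at least $0.89$.

*Step 5. Concentration.* Write $\hat U=[U_-,X]$. The function $s(\hat U)^2=\max_E\langle\hat U\hat U^T,E^2\rangle$ is convex in $\hat U\hat U^T$. By (8) with $P=I$, Jensen's inequality and (7), we have $\mathbb Es(\hat U)^2\lesssim(m+r)/n$. Hence, for an absolute constant $C_1$, the set
$$\Omega=\Big\{U:\ \kappa(U)\ge\frac p{30n},\quad s(\hat U)^2\le C_1\frac{m+r}n\Big\}$$
has measure at least $1/2$.

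Let $U\in\Omega$, and let $U'$ be orthogonal with $\|U'-U\|_F\le t$. For $E\in\mathcal L$ with $\|E\|_F=1$,
$$\|\hat U'^TE\hat U'-\hat U^TE\hat U\|_*\le2t\,s(\hat U)+t^2 .$$
Furthermore, $g_U(E)-\theta\operatorname{tr}E$ is the maximum of $-\langle\operatorname{diag}(I,H),\hat U^TE\hat U\rangle$ over $0\preceq H\preceq I$. It is therefore $1$-Lipschitz in $\hat U^TE\hat U$ for the nuclear norm. Take $t=\delta_1m/\sqrt{n(m+r)}$ with a small absolute constant $\delta_1>0$. Then $2t\,s(\hat U)+t^2\le p/(60n)$, and so $\kappa(U')\ge p/(60n)$.

Changing the sign of a column affects neither $\kappa$ nor $\Omega$, so we may work in $SO(n)$. Since $nt^2=\delta_1^2m^2/(m+r)$, (G5) proves the theorem. $\square$

Theorems 3.2 and 3.3 together give the announced result.

**Corollary 3.4.** *Fix $A_1,\dots,A_n$, $B_1,\dots,B_n$, $\xi$, $m$ and $r$ such that the matrices $A_j-\xi B_j$ are linearly independent and (3) holds. There is a set $\mathcal E\subset O(n)$, of Haar measure at most $C_0e^{-\delta m^2/(m+r_0)}$, with the following property.*

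*Choose $A_0$, $B_0$ and the other prescribed eigenvalues arbitrarily, with $r$ of them below $\xi$ and $n-m-r$ above. If the GIEP has a solution $c^*$ whose orientation is not in $\mathcal E$, then:*

1. *the rank assumption of [6] holds at $c^*$;*
2. *Algorithm 3.1 converges to $c^*$ from every starting point;*
3. *the convergence is Q-quadratic from iteration $k_0$ on, and with strong rank-revealing pivoting $k_0=O\big(n\log(n+L^2\rho_0/\gamma)\big)$.*

**Proof.** Take $\mathcal E=\{U:\kappa(U)<\delta m/n\}$. Outside $\mathcal E$ we have $\kappa\ge\delta/n$, and Theorem 3.2 applies. With strong rank-revealing pivoting, $\omega=n^2$. $\square$

## 4. Examples

The examples below are analytical. We report no numerical experiments, and we have not tried to optimize $C_0$.

**Example 4.1.** Consider the additive problem, $A(c)=A_0+\operatorname{diag}(c)$ and $B=I$. Consider also the multiplicative problem, $A(c)=A_0$ and $B(c)=\operatorname{diag}(c)$, with $\xi\ne0$. In both cases $\mathcal L$ consists of the diagonal matrices, and $\mu=1$. Corollary 3.4 applies when $m\ge C\sqrt n$ for an extreme eigenvalue, and when $m\ge Cn^{2/3}$ for an eigenvalue in any position.

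**Example 4.2.** Suppose that all $A_j$ and $B_j$, $j\ge1$, vanish outside a common symmetric pattern with at most $d$ positions in each row. This is the case for element stiffness and mass matrices on a mesh of bounded degree. The sum in (2) can only increase when $\mathcal L$ is enlarged. For the space of all symmetric matrices with the given pattern, that sum is diagonal with entries at most $d$. Hence $\mu\le d$.

For the symmetric Toeplitz matrices, the basis given by the diagonals yields
$$\mu\le\frac1n+\sum_{j=1}^{n-1}\frac2{n-j}\le3+2\log n .$$
For bounded $d$, and in the Toeplitz case, the thresholds are thus those of Example 4.1, provided that the matrices $A_j-\xi B_j$ are linearly independent. No structure is required of $A_0$ and $B_0$.

**Example 4.3.** By the first line of the proof of Theorem 3.2, $\kappa>0$ forces the map $E\mapsto X^TEX$ to be injective on $\mathcal L$. Hence $m(m+1)/2\ge n$ is necessary for every family.

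For $2\le q<n$, let $\mathcal L$ be spanned by $e_1e_j^T+e_je_1^T$, $2\le j\le q+1$, together with $n-q$ of the matrices $e_je_j^T$. Then $q/2\le\mu\le q/2+1$. If $m<q$, there is a nonzero $x\in\operatorname{span}(e_2,\dots,e_{q+1})$ with $X^Tx=0$. Thus $X^T(e_1x^T+xe_1^T)X=0$, and $\kappa\le0$ for every orientation.

For an extreme eigenvalue, condition (3) in Theorem 3.3 is therefore optimal up to the constant and the factor $\ell^3$ multiplying $\mu$. This does not exclude other global methods for smaller multiplicities.

**Example 4.4.** Some exceptional set is unavoidable for a polynomial-time method, unless P = NP. Given positive integers $a_1,\dots,a_q$, put $n=3q+5$, $B=I$ and
$$A(c)=\operatorname{diag}\Big(c_1,-c_1,\dots,c_q,-c_q,\sum_{j=1}^qa_jc_j\Big)\oplus\big(-2I+F(c)\big).$$
Here $F(c)$ is symmetric and pentadiagonal of order $q+4$, with zero diagonal. Its $2q+5$ free entries are the remaining parameters. Prescribe the eigenvalues $-2,-1,0,1$ with multiplicities $q+4,q,1,q$.

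At a solution, the second block has trace $-2(q+4)$ and no eigenvalue below $-2$, so $F(c)=0$. The trace of the first block then gives $\sum_ja_jc_j=0$, and hence $c_j=\pm1$ for $j\le q$. Conversely, every such choice is a solution. Approximating a solution to within $1/2$ thus solves the NP-complete partition problem.

For $\xi=-2$ we have $m>n/3$, $r_0=0$ and $\mu\le5$, so (3) holds for large $n$. Moreover, $\alpha>0$ at every solution, because $A'(c^*)h$ is nonzero for $h\ne0$ and is block diagonal with respect to the eigenspaces. Hence (3) and the rank assumption of [6], without a restriction on the orientation, do not make the GIEP tractable unless P = NP.

## References

[1] K. Aishima, A quadratically convergent algorithm for inverse generalized eigenvalue problems, J. Comput. Appl. Math. 367 (2020) 112485.

[2] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014) 224–294.

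[3] A.S. Bandeira, M.T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023) 419–487.

[4] A.S. Bandeira, A. Maillard, S. Mendelson, E. Paquette, Fitting an ellipsoid to a quadratic number of random points, arXiv:2307.01181.

[5] U.O. Candogan, Y.S. Soh, V. Chandrasekaran, A note on convex relaxations for the inverse eigenvalue problem, arXiv:1911.02225.

[6] H. Dai, An algorithm for symmetric generalized inverse eigenvalue problems, Linear Algebra Appl. 296 (1999) 79–98.

[7] H. Dai, Z.-Z. Bai, Y. Wei, On the solvability condition and numerical algorithm for the parameterized generalized inverse eigenvalue problem, SIAM J. Matrix Anal. Appl. 36 (2015) 707–726.

[8] H. Dai, P. Lancaster, Newton's method for a generalized inverse eigenvalue problem, Numer. Linear Algebra Appl. 4 (1997) 1–21.

[9] Z. Dalvand, M. Hajarian, J.E. Roman, An extension of the Cayley transform method for a parameterized generalized inverse eigenvalue problem, Numer. Linear Algebra Appl. 27 (2020) e2327.

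[10] S. Friedland, J. Nocedal, M.L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, SIAM J. Numer. Anal. 24 (1987) 634–667.

[11] D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011) 1548–1566.

[12] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[13] M. Gu, S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996) 848–869.

[14] J.-T. Hsieh, P.K. Kothari, A. Potechin, J. Xu, Ellipsoid fitting up to a constant, in: Proc. ICALP 2023.

[15] D. Kane, I. Diakonikolas, A nearly tight bound for fitting an ellipsoid to Gaussian random points, in: Proc. COLT 2023.

[16] R.-C. Li, Algorithms for inverse eigenvalue problems, J. Comput. Math. 10 (1992) 97–111.

[17] Y. Ling, X. Xu, A globally convergent inexact Newton-like Cayley transform method for inverse eigenvalue problems, arXiv:1304.6209.

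[18] M.L. Overton, R.S. Womersley, Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices, Math. Programming 62 (1993) 321–357.

[19] J. Saunderson, V. Chandrasekaran, P.A. Parrilo, A.S. Willsky, Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting, SIAM J. Matrix Anal. Appl. 33 (2012) 1395–1416.

[20] D. Sun, J. Sun, Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems, SIAM J. Numer. Anal. 40 (2003) 2352–2367.

[21] M. Tulsiani, J. Wu, Ellipsoid fitting up to constant via empirical covariance estimation, arXiv:2307.10941.

[22] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[23] C.K.W. Yu, J. Wang, W. Shen, C. Li, A global algorithm for inverse singular value problems, arXiv:2612.21449.
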